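# Ambiguity Aversion and the Efficient Learnability of Choquet Expected Utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many choices an analyst must observe to predict the behavior of an agent who faces $d$ states of the world. Payoffs are drawn independently from unknown regular distributions, such as the uniform or the normal. We show that Choquet expected utility with a convex capacity and an unknown concave utility can be learned, to any fixed accuracy, with sample size and running time polynomial in $d$. This holds even though the model can rationalize arbitrary answers to exponentially many random questions. By contrast, max-min expected utility and unrestricted Choquet expected utility each require $\exp(\tilde\Theta(\sqrt d))$ observations. The positive result follows from a new dimension-free inequality: the upper contour sets of every monotone, concave and supermodular utility are as stable under random perturbations as half-spaces, up to a universal constant.

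## 1 Introduction

We investigate whether a standard nonparametric theory of ambiguity aversion can be learned from a moderate number of choices. The question comes from Basu and Echenique [2018, 2020], who brought the problem of overfitting to decision theory. They show that the sample complexity of expected utility is linear in the number of states, that of Choquet expected utility is exponential, and that of max-min expected utility is infinite with three or more states.

These conclusions concern the worst possible distribution of choice problems. Basu and Echenique suggest two remedies: the analyst might restrict the theory, or she might know something about how the problems are generated. They leave open which restrictions, and what knowledge, would be enough.

We give an answer. The analyst needs to know only that payoffs are drawn independently, from distributions that are regular in the sense of Myerson [1981]. The restriction on the theory is the one that Schmeidler [1989] proposed along with the Choquet model, namely Uncertainty Aversion. The two together reduce the sample complexity to a polynomial in the number of states, and neither does so alone. Table 1 collects the results.

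| Model | All distributions | Independent regular payoffs |
|---|---|---|
| Expected utility | Linear | At most linear |
| Choquet, convex capacity | Exponential | **Polynomial** |
| Choquet, convex capacity, concave utility | Not learnable | **Polynomial** |
| Choquet, convex capacity, arbitrary utility | Not learnable | $\exp(\tilde\Theta(\sqrt d))$ |
| Choquet | Exponential | $\exp(\tilde\Theta(\sqrt d))$ |
| Max-min ($d\ge3$) | Not learnable | $\exp(\tilde\Theta(\sqrt d))$ |

*Table 1: Sample complexity at a fixed accuracy with $d$ states. The agent is risk neutral unless a utility is mentioned. The tilde hides a logarithmic factor.*

The ambiguity-averse Choquet model is the intersection of the Choquet and max-min models. Each of the two leading theories of ambiguity is thus hard to learn, while their intersection is learnable in polynomial time. The positive result allows for an unknown degree of risk aversion and for arbitrary mistakes by the agent. It also covers multiplier and divergence preferences.

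The reason is not that the intersection is small. We show that convex capacities can fit any answers to exponentially many random questions, and that a perfect fit may predict little better than a coin. Arguments based on VC dimension or uniform convergence therefore cannot give the result.

The reason is a stability property. Take a random pair of acts and redraw a fraction $\rho$ of the payoffs. We prove that an agent with a monotone, concave and supermodular utility reverses her choice with probability $O(\sqrt\rho)$, whatever the number of states. Her choices are then well predicted by a sum of terms that each involve a bounded number of payoffs, and such a sum can be estimated by linear programming.

Several earlier results are related to ours. Chambers et al. [2021] prove consistency of preference estimates from random choice problems, with rates that depend on the VC dimension. Harms and Yoshida [2022] learn all monotone classifiers under product distributions from $\exp(\tilde O(\sqrt d))$ examples. That gives the upper bounds in the last three rows of Table 1, and as far as we know it was also the best available bound for convex capacities.

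For linear utilities, the stability property is due to Benjamini et al. [1999], with the sharp exponent due to Peres [2004]. Blais et al. [2010] extend it to additive functions on product spaces. Cheraghchi et al. [2012] prove a stability property for the *values* of submodular set functions. Approximating values does not predict comparisons, because in high dimension two random acts often have nearly the same value. Accordingly, the guarantees of Balcan et al. [2016] for learning submodular functions from comparisons cover pairs whose values are well separated. We need no separation.

We also borrow several methods. Klivans et al. [2008] connected surface area to learning, and Kane [2011] gave dimension-free surface area bounds for polynomial thresholds. Our learning rule is the regression of Kalai et al. [2008], in the product-space form of Blais et al. [2010] and Harms and Yoshida [2022], with an approximation step from Feldman et al. [2020]. Our $\exp(\Omega(\sqrt d))$ lower bounds adapt the random formulas of Talagrand [1996], and parallel the bound of Klivans et al. [2008] for convex sets. Balcan and Harvey [2011] used the device of planting values in a submodular function. The main new ingredient is Lemma 6, which shows that the direction of the gradient of a concave supermodular function has bounded total sensitivity.

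## 2 Model

### 2.1 Preliminaries

The set of states is $\Omega=\{1,\dots,d\}$, with $d\ge2$. An *act* is a vector in $X=\mathbb R^d$, and a *choice problem* is a pair $z=(x,y)\in Z=X\times X$. A *preference relation* is a Borel subset of $Z$, which we identify with its indicator function. It is *monotone* if the indicator is nondecreasing in $x$ and nonincreasing in $y$. A *model* is a set of preference relations.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for $L^p$ norms, and $e_i$ for the unit vectors. The letter $C$ denotes universal constants.

Let $\Lambda(r)=1/(1+e^{-r})$ be the logistic distribution function, with density $\lambda=\Lambda(1-\Lambda)$. A distribution on $\mathbb R$ is *regular* if it is the law of $\phi(e^\xi)$, where $\xi$ is logistic and $\phi:(0,\infty)\to\mathbb R$ is nondecreasing and concave.

For a distribution function $F$ whose density is positive on its supporting interval, this says that $F/(1-F)$ is convex there. That is Myerson's condition that $t-(1-F(t))/F'(t)$ be nondecreasing. It holds whenever the hazard rate is nondecreasing, and so for every log-concave density.

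A *regular design* is a probability measure $\mu$ on $Z$ under which the $2d$ payoffs are independent and regular. They need not be identically distributed. The *uniform design* is Lebesgue measure on $[0,1]^{2d}$.

Let $z$ be a random vector with independent coordinates. We obtain $z^{(j)}$ by replacing coordinate $j$ with an independent copy. We obtain $z^\rho$ by making this replacement in each coordinate independently with probability $\rho$. The *noise sensitivity* of a function $f$ is
$$\mathrm{NS}_\rho(f)=\mathbb E|f(z)-f(z^\rho)|.$$

We use the following inequality of Bobkov and Houdré [1997]. It is the functional form of their theorem that taking products reduces the Cheeger constant by a factor of at most $2\sqrt6$. The logistic law has Cheeger constant $1/2$.

**Theorem 1.** *If $\xi$ has independent logistic coordinates, in any dimension, and $G$ is bounded and continuously differentiable, then*
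$$\mathbb E|G(\xi)-\operatorname{median}G(\xi)|\le4\sqrt6\;\mathbb E\|\nabla G(\xi)\|.$$

We also use the inequalities of Hoeffding, McDiarmid, Vapnik–Chervonenkis and Dvoretzky–Kiefer–Wolfowitz (DKW). The last says that the empirical distribution function of $m$ draws is uniformly within $\gamma$ of the true one, except with probability $2e^{-2m\gamma^2}$.

### 2.2 Learning

The analyst observes independent problems $z_i=(x_i,y_i)$ drawn from $\mu$, with labels $a_i=1$ if $x_i\succsim y_i$ and $a_i=0$ otherwise. A *learning rule* maps the data to a preference relation $h$. Its error is $d_\mu(h,\succsim)=\mu(h\,\triangle\succsim)$. Throughout, $\epsilon,\delta\in(0,1/2)$.

**Definition 1.** *The sample complexity $s(\mathcal P',\epsilon,\delta)$ is the least sample size at which some learning rule has error at most $\epsilon$ with probability at least $1-\delta$, for every preference in $\mathcal P'$ and every regular design.*

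This is the criterion of Basu and Echenique, with regular designs as the class of distributions. Our upper and lower bounds both hold in stronger forms.

A rule learns $\mathcal P'$ *robustly* if, for every joint distribution of $(z,a)$ whose marginal on $Z$ is a regular design, with probability at least $1-\delta$ it returns an $h$ such that
$$\Pr(h(z)\ne a)\le\inf_{f\in\mathcal P'}\Pr(f(z)\ne a)+\epsilon .$$
This allows for mistakes and misspecification. It reduces to Definition 1 when the agent conforms to the model.

For lower bounds, we let the analyst select any choice problems she likes, adaptively and with randomization. Let $s^*(\mathcal P',\epsilon)$ be the least number of questions with which she can achieve error at most $\epsilon$ under the uniform design, with probability at least $1/2$, for every preference in $\mathcal P'$. Clearly $s^*(\mathcal P',\epsilon)\le s(\mathcal P',\epsilon,\delta)$.

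### 2.3 Decisions under uncertainty

A *capacity* is a monotone set function $\nu$ on $\Omega$ with $\nu(\emptyset)=0$ and $\nu(\Omega)=1$. It is *convex* if $\nu(E\cup F)+\nu(E\cap F)\ge\nu(E)+\nu(F)$ for all events $E,F$. The Choquet expectation is
$$\mathbb E_\nu(x)=\int_{\mathbb R}\big[\nu(\{i:x_i\ge t\})-\mathbf 1_{t<0}\big]\,dt .$$
Each of the following models consists of the preferences represented by a function $V$ of the stated form.

- $\mathcal P_{EU}$: $V(x)=p\cdot x$ for a probability vector $p$.
- $\mathcal P_{CEU}$: $V(x)=\mathbb E_\nu(x)$ for a capacity $\nu$.
- $\mathcal P_{MEU}$: $V(x)=\min_p p\cdot x$ over a compact convex set of probability vectors.
- $\mathcal P_{CC}$: $V(x)=\mathbb E_\nu(x)$ for a convex capacity $\nu$.
- $\mathcal P_{CC}^{\rm conc}$: $V(x)=\mathbb E_\nu(u(x_1),\dots,u(x_d))$, with $\nu$ convex and $u$ nondecreasing and concave.
- $\mathcal P_{CC}^{\rm all}$: the same, with $u$ nondecreasing and continuous.
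- $\mathcal P_{CS}$: $V$ is nondecreasing, concave and *supermodular*, meaning that $V(x\vee y)+V(x\wedge y)\ge V(x)+V(y)$.

By Schmeidler [1989], $\mathcal P_{CC}=\mathcal P_{CEU}\cap\mathcal P_{MEU}$. Among nontrivial preferences, it is characterized by Order, Continuity, Monotonicity, Comonotonic Independence and Uncertainty Aversion. Within the Choquet theory with a general utility, the combination of a convex capacity and a concave utility expresses a preference for diversification [Chateauneuf and Tallon, 2002].

We have
$$\mathcal P_{EU}\subseteq\mathcal P_{CC}\subseteq\mathcal P_{CC}^{\rm conc}\subseteq\mathcal P_{CS}.$$
To see the last inclusion, let $\nu$ be convex. Then $\mathbb E_\nu$ is a minimum of expectations, so it is nondecreasing and concave. It is supermodular because the level sets of $x\vee y$ and $x\wedge y$ are the unions and intersections of those of $x$ and $y$. All three properties survive nondecreasing concave transformations of the individual coordinates.

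The model $\mathcal P_{CS}$ also contains the multiplier preferences of Hansen and Sargent [2001] and the divergence preferences of Maccheroni et al. [2006]. By the duality in Ben-Tal and Teboulle [2007], these have the form $\sup_t\{t+\sum_i g_i(u(x_i)-t)\}$ with each $g_i$ nondecreasing and concave. When $u$ is nondecreasing and concave, the maximand is concave and supermodular in $(x,t)$, and maximizing over $t$ preserves both properties. See also Wang and Yu [2026].

Already $\mathcal P_{CC}^{\rm conc}$ has infinite VC dimension. With two equally likely states, the problems $((3j,3j+3),(3j+1,3j+1))$ are shattered by the piecewise linear utilities whose slope at each point $3j+1$ either stays constant or falls by a factor of three.

## 3 Main result

**Theorem 2.**

1. *The model $\mathcal P_{CS}$ can be learned robustly from*
$$(d/\epsilon)^{C\epsilon^{-2}\log(1/\epsilon)}\log(1/\delta)$$
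*observations, in time polynomial in that number.*

2. *Let $\epsilon\le1/480$ and $\ell=\lfloor(480\epsilon)^{-2/3}\rfloor$. For all large $d$,*
$$s^*(\mathcal P_{CC},\epsilon)\ge\tfrac18\tbinom d\ell-1.$$

3. *Let $\mathcal P'$ be $\mathcal P_{MEU}$, $\mathcal P_{CEU}$ or $\mathcal P_{CC}^{\rm all}$. For every $\epsilon<1/2$ there is $c_\epsilon>0$ such that, for all large $d$,*
$$e^{c_\epsilon\sqrt d}\le s^*(\mathcal P',\epsilon)\le s(\mathcal P',\epsilon,\delta)\le(d/\epsilon)^{C\sqrt d\,\epsilon^{-1}\log(1/\epsilon)}\log(1/\delta).$$

4. *There is $c>0$ such that the following holds for all large $d$. Draw $n\le e^{cd}$ problems from the uniform design. With probability at least $1-e^{-cd}$, the model $\mathcal P_{CC}$ rationalizes all $2^n$ labelings of them. On the same event, if the labels come from $V(x)=x_1$, then some member of $\mathcal P_{CC}$ fits all of them and has error at least $1/2-d^{-1/2}$.*

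The rule in part 1 uses the payoffs only through comparisons between them, which we count as single operations. Its output need not belong to the model. When the agent conforms to a submodel of $\mathcal P_{CS}$, the output can be taken in that submodel with the same bound on sample size, though we then make no claim about running time.

Parts 1 and 2 show that $\mathcal P_{CC}$, $\mathcal P_{CC}^{\rm conc}$ and $\mathcal P_{CS}$ have polynomial sample complexity, and that the degree of the polynomial must grow as a power of $1/\epsilon$. We do not determine that power, which lies between $2/3$ and $2$. The results concern growth rates, and the constants are not optimized.

Part 4 separates learnability from falsifiability. With high probability, a random experiment of polynomial size cannot refute the model whatever the agent does. Yet the same experiment suffices to predict the choices of any agent who conforms to it.

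Part 1 rests on the following theorem.

**Theorem 3.** *Let $V:\mathbb R^d\to\mathbb R$ be nondecreasing, concave and supermodular, and let $x$ have independent regular coordinates. For all $t\in\mathbb R$ and $\rho\in[0,1]$, the indicators of $\{V\ge t\}$ and $\{V>t\}$ have noise sensitivity at most $6000\sqrt\rho$.*

The order $\sqrt\rho$ is best possible. For a sum of standard normal payoffs and $t=0$, the noise sensitivity tends to $\arccos(1-\rho)/\pi$ as $d$ grows.

Finally, part 3 identifies the role of the axioms. Dropping Uncertainty Aversion from $\mathcal P_{CC}$ gives $\mathcal P_{CEU}$. Weakening Comonotonic Independence to C-Independence gives $\mathcal P_{MEU}$ [Gilboa and Schmeidler, 1989], which retains concavity but loses supermodularity. Allowing any attitude to risk gives $\mathcal P_{CC}^{\rm all}$, which retains supermodularity but loses concavity. After any one of these changes, no polynomial number of questions guarantees a success rate of even 51 percent.

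## 4 Proofs

### 4.1 Reduction to smooth utilities

Call a smooth function $W:\mathbb R^d\to\mathbb R$ *admissible* if, at every point, its first partial derivatives are positive and the matrix
$$\nabla^2W-\operatorname{diag}(\nabla W)$$
is negative semidefinite with nonnegative off-diagonal entries. From now on, $\xi$ denotes a vector of $d$ independent logistic variables.

**Lemma 4.** *Under the hypotheses of Theorem 3, write $x_i=\phi_i(e^{\xi_i})$ and $W_0(\xi)=V(x)$. Then $W_0$ is a pointwise limit of admissible functions.*

*Proof.* The function $U(y)=V(\phi_1(y_1),\dots,\phi_d(y_d))$ on $(0,\infty)^d$ is nondecreasing, concave and supermodular, and so continuous. Take a smooth, compactly supported probability density $\chi$ on $\mathbb R^d$. For $\eta>0$ put
$$W_\eta(\xi)=\int W_0(\xi+\eta v)\chi(v)\,dv+\eta\sum_i\xi_i .$$
These functions are smooth, have positive partial derivatives, and converge to $W_0$ as $\eta\to0$.

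With $y_i=e^{\xi_i}$ we have $W_\eta(\xi)=U_\eta(y)$, where
$$U_\eta(y)=\int U(e^{\eta v_1}y_1,\dots,e^{\eta v_d}y_d)\chi(v)\,dv+\eta\sum_i\log y_i$$
is concave and supermodular. Admissibility follows from the identity
$$\nabla^2W_\eta-\operatorname{diag}(\nabla W_\eta)=\operatorname{diag}(y)\,\nabla^2U_\eta\,\operatorname{diag}(y).\qquad∎$$

### 4.2 Technical Lemmas

Lemmas 5–7 lead to Theorem 3. Lemma 8 turns stability into a learning rule, and Lemma 9 is used for the lower bounds.

**Lemma 5.** *Let $r_0\le r_1$ be the minimum and maximum of two independent logistic variables. For every Borel function $\psi\ge0$,*
$$\mathbb E\psi(r_0)\le2\int\psi\lambda,\qquad \mathbb E\int_{r_0}^{r_1}\psi=2\int\psi\lambda,\qquad \mathbb E\Big(\int_{r_0}^{r_1}\psi\Big)^2\le8\int\psi^2\lambda .$$

*Proof.* The density of $r_0$ is at most $2\lambda$, which gives the first claim. For $r\le r'$,
$$\Pr(r_0<r,\ r'<r_1)=2\Lambda(r)(1-\Lambda(r'))=2\sqrt{\lambda(r)\lambda(r')}\,e^{-|r-r'|/2}.$$
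The case $r=r'$ gives the second claim. For the third, write the square as a double integral. Then use
$$2\psi(r)\psi(r')\sqrt{\lambda(r)\lambda(r')}\le\psi(r)^2\lambda(r)+\psi(r')^2\lambda(r')$$
and $\int e^{-|r|/2}dr=4$. ∎

The next lemma is the central step. It concerns the unit normal to the indifference surfaces, so it does not depend on the scale of utility.

**Lemma 6.** *Let $W$ be admissible and $w=\nabla W/\|\nabla W\|$. Then $\partial_jw_j\le w_j$ for every $j$, and*
$$\sum_{j=1}^d\mathbb E\|w(\xi)-w(\xi^{(j)})\|^2\le1500 .$$

*Proof. Step 1: the effect of a coordinate on its own weight.* Define
$$A=\frac{\nabla^2W-\operatorname{diag}(\nabla W)}{\|\nabla W\|},\qquad g_j=-A_{jj}\ge0,\qquad m_j=\sum_{i\ne j}w_iA_{ij}\ge0 .$$
Let $\Pi=I-ww^{\top}$. Differentiation gives
$$\partial_jw=\Pi(w_je_j+Ae_j).\tag{1}$$
Write $w_j=\sin\theta_j$ and $c_j=\cos\theta_j$, with $\theta_j\in(0,\pi/2)$. Coordinate $j$ of (1) reads
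$$\partial_jw_j=c_j^2(w_j-g_j)-w_jm_j.$$
This proves $\partial_jw_j\le w_j$. It also gives
$$\partial_j\theta_j=w_jc_j-R_j,\qquad\text{where}\quad R_j=c_jg_j+\frac{w_jm_j}{c_j}\ge0.\tag{2}$$

Consider a segment on which coordinate $j$ runs from $r_0$ to $r_1\ge r_0$ while the others stay fixed. Integrating (2), and using $0\le\theta_j\le\frac\pi2w_j$, we get
$$\int_{r_0}^{r_1}R_j\le\int_{r_0}^{r_1}w_j+\frac\pi2\,w_j(r_0).\tag{3}$$
Next, (2) implies $w_jR_j=w_j^2c_j-\partial_j(1-c_j)$. Since $0\le1-c_j\le w_j^2$,
$$\int_{r_0}^{r_1}w_jR_j\le\int_{r_0}^{r_1}w_j^2+w_j(r_0)^2 .$$
Choose $r_0,r_1$ as in Lemma 5 and average over the other coordinates too. The result is $\mathbb E[w_jR_j]\le2\,\mathbb Ew_j^2$. Because $\|w\|=1$,
$$\sum_j\mathbb E[w_jR_j]\le2.\tag{4}$$

*Step 2: an ordering of the states.* At each point there is a linear order $\lhd$ on $\Omega$ such that
$$\sum_{i\lhd j}A_{ij}\le g_j\quad\text{for every }j.\tag{5}$$
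Indeed, negative semidefiniteness gives $\sum_{i,j\in S}A_{ij}\le0$ for each nonempty $S\subseteq\Omega$. So some $j\in S$ has $\sum_{i\in S\setminus\{j\}}A_{ij}\le g_j$. Start with $S=\Omega$, place such a $j$ last, delete it, and repeat.

The order may depend on the point. We make it a Borel function of the point by taking the first valid order from a fixed list. Define
$$B_j=\sum_{i\rhd j}w_ic_iA_{ij}\ge0.$$
By the symmetry of $A$, (5) and (2),
$$\sum_jB_j=\sum_iw_ic_i\sum_{j\lhd i}A_{ij}\le\sum_iw_ic_ig_i\le\sum_iw_iR_i.\tag{6}$$

*Step 3: a differential inequality.* On the segment from Step 1, put
$$\bar w=w(r_0),\qquad D=\|w-\bar w\|,\qquad v=-\Pi\bar w=\Pi(w-\bar w).$$
For every $i$,
$$|v_i|\le Dc_i\qquad\text{and}\qquad v_i\le w_ic_i.\tag{7}$$
The first bound holds because $v_i=\langle w-\bar w,\Pi e_i\rangle$ and $\|\Pi e_i\|=c_i$. The second follows from
$$v_i=w_i\sum_{l\ne i}\bar w_lw_l-c_i^2\bar w_i,$$
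the Cauchy–Schwarz inequality, and $\bar w_i\ge0$.

Since $D^2/2=1-\langle\bar w,w\rangle$, equation (1) gives
$$\partial_j(D^2/2)=v_j(w_j-g_j)+\sum_{i\rhd j}v_iA_{ij}+\sum_{i\lhd j}v_iA_{ij}.$$
By (7), the first term is at most $D(w_j+R_j)$ and the second is at most $B_j$. For the third term there are two cases.

- If $c_j\ge w_j$, then $c_j\ge1/\sqrt2$. By (5) and the first bound in (7), the term is at most $Dg_j\le\sqrt2\,DR_j$.
- If $c_j<w_j$, then $w_j>1/\sqrt2$. By the second bound in (7), the term is at most $m_j\le R_j\le\sqrt2\,w_jR_j$.

In both cases,
$$\partial_j(D^2/2)\le D\,(w_j+3R_j)+2w_jR_j+B_j.\tag{8}$$

*Step 4: integration.* Let
$$L_j=\int_{r_0}^{r_1}(w_j+3R_j),\qquad K_j=\int_{r_0}^{r_1}(2w_jR_j+B_j),$$
and let $D_*$ be the maximum of $D$ on the segment. Since $D(r_0)=0$, inequality (8) yields $D_*^2\le2D_*L_j+2K_j$. Hence $D_*^2\le4L_j^2+4K_j$.

Apply this to the segment joining $\xi$ and $\xi^{(j)}$. By (3), $L_j\le4\int_{r_0}^{r_1}w_j+5w_j(r_0)$. Lemma 5 then gives
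$$\mathbb EL_j^2\le(32\cdot8+50\cdot2)\,\mathbb Ew_j^2=356\,\mathbb Ew_j^2.$$
By Lemma 5, (6) and (4),
$$\sum_j\mathbb EK_j=2\sum_j\mathbb E[2w_jR_j+B_j]\le12.$$
The sum in the statement is therefore at most $4(356+12)<1500$. ∎

We now bound the surface area of the contour sets. The derivatives of $w$ can be very large, so we average each $w_i$ along its own coordinate before integrating by parts. The variance computation that follows is the product-space analogue of the usual one for Skorokhod integrals.

**Lemma 7.** *Let $W$ be admissible, let $\psi:\mathbb R\to[0,1]$ be smooth and nondecreasing, and put $G=\psi\circ W$. Then $\mathbb E\|\nabla G(\xi)\|\le300$.*

*Proof.* Let $b_i(\xi)=\int_0^1w_i(\xi-re_i)\,dr$. Since $\partial_iw_i\le w_i$, we have $w_i(\xi-re_i)\ge e^{-r}w_i(\xi)$, and so $b_i\ge w_i/2$. As $\partial_iG\ge0$,
$$\|\nabla G\|=\sum_iw_i\,\partial_iG\le2\sum_ib_i\,\partial_iG .$$
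Put
$$Y_i=-\frac{\partial_i(\lambda(\xi_i)b_i)}{\lambda(\xi_i)}=w_i(\xi-e_i)-w_i(\xi)+(2\Lambda(\xi_i)-1)\int_0^1w_i(\xi-re_i)\,dr .$$
The functions $G$, $b_i$ and $Y_i$ are bounded, and $\lambda$ vanishes at infinity. Integration by parts gives $\mathbb E[b_i\partial_iG]=\mathbb E[GY_i]$. Thus
$$\mathbb E\|\nabla G\|\le2\Big\|\sum_iY_i\Big\|_2.\tag{9}$$

The formula for $Y_i$ has the form $Y_i=T_iw_i$, where $T_i$ is a linear operator acting on coordinate $i$ alone. Since $|\lambda'/\lambda|\le1$, a translation by at most one unit has norm at most $\sqrt e$ on $L^2(\lambda)$. So $T_i$ has norm at most $1+2\sqrt e<5$.

Let $\mathbb E_i$ integrate out coordinate $i$, and let $\Delta_i=I-\mathbb E_i$. The $\Delta_i$ are commuting orthogonal projections. We have $\Delta_iY_i=Y_i$, and $\Delta_j$ commutes with $T_i$ when $j\ne i$. For $i\ne j$, it follows that
$$\mathbb E[Y_iY_j]=\mathbb E[\Delta_jY_i\cdot\Delta_iY_j]\le25\,\|\Delta_jw_i\|_2\,\|\Delta_iw_j\|_2 .$$
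Also $\|\Delta_jw_i\|_2^2=\frac12\mathbb E(w_i(\xi)-w_i(\xi^{(j)}))^2$. Lemma 6 now gives
$$\Big\|\sum_iY_i\Big\|_2^2\le25\sum_i\|w_i\|_2^2+25\sum_{i\ne j}\|\Delta_jw_i\|_2^2\le25\,(1+750).$$
Substituting in (9) completes the proof. ∎

The next lemma assembles the known regression techniques cited in the introduction, in the form that we need.

**Lemma 8.** *Let $\rho\in(0,1)$. There is a rule that uses $(d/\epsilon)^{C\rho^{-1}\log(1/\epsilon)}\log(1/\delta)$ observations, runs in time polynomial in that number, and has the following property. Suppose that $z$ has independent coordinates, and that $f$ is a monotone preference relation with $\mathrm{NS}_\rho(f)\le\epsilon$. Then, for any joint distribution of $(z,a)$, with probability at least $1-\delta$ the output satisfies*
$$\Pr(h\ne a)\le\Pr(f\ne a)+7\epsilon.$$

*Proof.* Put $\gamma=\epsilon/(2d)$ and draw $m=\lceil2\gamma^{-2}\log(48d)\rceil$ problems. The observed values cut each coordinate axis into at most $2m+1$ *cells*, which are single points or open intervals. By DKW, with probability at least $11/12$ every open cell has mass at most $\gamma$. Assume that this happens, and let a bar denote conditional expectation given the cells of all $2d$ coordinates.

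When all coordinates but one are fixed, the monotone function $f$ is nonconstant on at most one cell, and that cell is open. Redrawing the coordinates within their cells, one at a time, shows that $\|f-\bar f\|_1\le2d\gamma=\epsilon$.

Let $f=\sum_Sf_S$ be the Efron–Stein decomposition [O'Donnell, 2014, Chapter 8]. The $f_S$ are orthogonal, $f_S$ depends only on the coordinates in $S$, and
$$\mathbb E[f(z^\rho)\mid z]=\sum_S(1-\rho)^{|S|}f_S(z).$$
Let $P$ be the part of this sum with $|S|\le k=\lceil\rho^{-1}\log(1/\epsilon)\rceil$. Then $\|P\|_2\le1$ and
$$\|f-P\|_1\le\mathrm{NS}_\rho(f)+(1-\rho)^k\le2\epsilon.$$
Consequently $\|f-\bar P\|_1\le3\epsilon$ and $\|\bar P\|_2\le1$.

The function $\bar P$ lies in the span $\mathcal F$ of the products of at most $k$ cell indicators. There are $J\le(1+2d(2m+1))^k$ such products. Draw $CJ/\epsilon^2$ new observations. By linear programming, find $Q\in\mathcal F$ that minimizes the sample mean of $|a-Q(z)|$. Return $h=\mathbf 1\{Q\ge t\}$, with $t$ chosen to minimize the sample error.

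A uniformly random $t\in[0,1]$ misclassifies $(z,a)$ with probability at most $|a-Q(z)|$. So the sample error of $h$ is at most the sample mean of $|a-\bar P|$. By Chebyshev's inequality, this is at most $\Pr(f\ne a)+4\epsilon$ with probability at least $11/12$.

Thresholds of functions in $\mathcal F$ have VC dimension at most $J+1$. With probability at least $11/12$, the true error of $h$ therefore exceeds its sample error by at most $\epsilon$.

We have obtained excess error at most $5\epsilon$ with probability at least $3/4$. Repeat the procedure $C\log(1/\delta)$ times, and select the output that does best on $C\epsilon^{-2}\log(1/\delta)$ further observations. By Hoeffding's inequality, its excess error is at most $7\epsilon$ with probability at least $1-\delta$. ∎

**Lemma 9.** *Let $\mu$ be the uniform design, and let $\succsim$ be drawn at random from a finite subset of $\mathcal P'$. If $\Pr(d_\mu(h,\succsim)\le\epsilon)\le e^{-b}$ for every fixed $h$, where $b>0$, then $s^*(\mathcal P',\epsilon)\ge b-1$.*

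*Proof.* Once its randomization is fixed, a procedure that asks $n$ binary questions has at most $2^n$ possible outputs. Its probability of success against the random preference is thus at most $2^ne^{-b}$. This must be at least $1/2$. ∎

### 4.3 Proof of Theorem 3

Let $G=\psi\circ W$ be as in Lemma 7, and let $S$ be the set of coordinates redrawn in $\xi^\rho$. Condition on $S$ and on the coordinates outside $S$. Then $G(\xi)$ and $G(\xi^\rho)$ have the same distribution, and hence a common median. Theorem 1, applied to the coordinates in $S$, gives
$$\mathrm{NS}_\rho(G)\le8\sqrt6\;\mathbb E\Big(\sum_{i\in S}(\partial_iG)^2\Big)^{1/2}.$$
The set $S$ is independent of $\xi$ and contains each coordinate with probability $\rho$. By Jensen's inequality and Lemma 7,
$$\mathrm{NS}_\rho(G)\le8\sqrt{6\rho}\;\mathbb E\|\nabla G\|\le6000\sqrt\rho .$$

By Lemma 4 and bounded convergence, the same bound holds for $\psi\circ W_0$. The indicators of $[t,\infty)$ and $(t,\infty)$ are pointwise limits of smooth nondecreasing functions $\psi$ with values in $[0,1]$. A second application of bounded convergence proves the theorem. ∎

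### 4.4 Proof of Theorem 2

#### 4.4.1 Proof of part 1

Let $f(x,y)=\mathbf 1\{V(x)\ge V(y)\}$ belong to $\mathcal P_{CS}$. Perturb $x$ first, holding $y$ fixed. Then perturb $y$, holding the new $x$ fixed. Theorem 3 applies to each step, so under every regular design
$$\mathrm{NS}_\rho(f)\le12000\sqrt\rho .$$
Take $f$ with error within $\epsilon/8$ of the infimum over the model. Lemma 8, with accuracy $\epsilon/8$ and $\rho=(\epsilon/96000)^2$, proves part 1.

We also verify the remark that the output can be taken in a submodel $\mathcal P'$ containing the true preference $f$. The output $h$ of Lemma 8 is constant on products of cells. For any monotone $g$, the set $\{h\ne g\}$ therefore meets each line parallel to an axis in at most $2m+1$ intervals.

By DKW, a further $(d/\epsilon)^C\log(1/\delta)$ observations estimate every marginal to within $\epsilon/(2d(2m+1))$ on all intervals, with probability at least $1-\delta$. Let $\hat\mu$ be the product of the empirical marginals. Replacing the marginals one at a time gives
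$$|\hat\mu(h\ne g)-\mu(h\ne g)|\le\epsilon\quad\text{for all monotone }g.$$
Any minimizer $g\in\mathcal P'$ of $\hat\mu(h\ne g)$ then satisfies $d_\mu(g,f)\le2d_\mu(h,f)+2\epsilon$. Rescaling $\epsilon$ and $\delta$ proves the remark. ∎

#### 4.4.2 Proof of part 2

Assign an independent fair bit $b(S)$ to each of the $N=\binom d\ell$ events of size $\ell$. Define
$$\kappa(S)=\begin{cases}\ell-b(S)/2&\text{if }|S|=\ell,\\ \min(|S|,\ell)&\text{otherwise,}\end{cases}\qquad\nu(E)=1-\kappa(\Omega\setminus E)/\ell .$$
Adding a state to $S$ raises $\kappa$ by $1$ when $|S|\le\ell-2$, by $1$ or $1/2$ when $|S|=\ell-1$, by $1/2$ or $0$ when $|S|=\ell$, and by $0$ otherwise. So $\kappa$ is monotone and submodular, and $\nu$ is a convex capacity.

Let $x_{(1)}<\dots<x_{(d)}$ be the ordered payoffs of $x$, and let $S(x)$ be the set of its $\ell$ worst states. Put $g(x)=x_{(\ell+1)}-x_{(\ell)}$. Then
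$$\ell\,\mathbb E_\nu(x)=\sum_{i\le\ell}x_{(i)}+\tfrac12\,b(S(x))\,g(x).$$
Define $H=d\sum_{i\le\ell}(x_{(i)}-y_{(i)})$ and
$$\mathcal E=\{-1<H<0,\ \ d\,(g(x)-g(y))>2\}.$$
On $\mathcal E$, we have $x\succsim y$ if and only if $b(S(x))=1$.

As $d\to\infty$, the first $\ell+1$ spacings of $x$ and of $y$, multiplied by $d$, converge in law to independent standard exponential variables $E_i$ and $E_i'$. Thus $H$ and $d(g(x)-g(y))$ converge jointly to the independent variables
$$H_\infty=\sum_{i\le\ell}(\ell+1-i)(E_i-E_i')\qquad\text{and}\qquad E_{\ell+1}-E'_{\ell+1}.$$
The density of $H_\infty$ is symmetric and log-concave, and its variance is at most $2\ell^3$. Chebyshev's inequality gives $\Pr(-2\ell^{3/2}<H_\infty<0)\ge1/4$. By unimodality, $\Pr(-1<H_\infty<0)\ge1/(8\ell^{3/2})$. The second variable exceeds $2$ with probability $e^{-2}/2$. Since $16e^2<120$, for large $d$ we have
$$\mu(\mathcal E)\ge\frac1{120\,\ell^{3/2}}\ge4\epsilon .$$

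The set $S(x)$ is uniformly distributed and independent of $\mathcal E$. For a fixed $h$, the measure of its errors inside $\mathcal E$ is therefore a sum of $N$ independent variables, one for each bit. Each lies in $[0,\mu(\mathcal E)/N]$, and the sum has mean $\mu(\mathcal E)/2$. By Hoeffding's inequality, the sum is at most $\mu(\mathcal E)/4$ with probability at most $e^{-N/8}$. Lemma 9 finishes the proof. ∎

#### 4.4.3 Proof of part 3

*The upper bound.* Let $f$ be any monotone preference relation. Generate $z$ by drawing two values for each coordinate and selecting the larger or the smaller with a fair bit. Given the values, $f$ is a monotone Boolean function of $2d$ suitably oriented bits. Its total influence is at most $\sqrt{2d}$ [O'Donnell, 2014, Chapter 2]. Hence
$$\mathrm{NS}_\rho(f)\le\rho\sum_j\Pr(f(z)\ne f(z^{(j)}))\le\rho\sqrt{2d},$$
and Lemma 8 gives the bound.

*The random preferences.* Put $\eta=(1/2-\epsilon)/4$. We will choose integers $L,M\ge1$ and a small $c>0$, in that order, depending only on $\eta$. Let $k=\lfloor c\sqrt d\rfloor$, with $d$ large enough that $k\ge8$. For an event $T$ of size $k$, define a score $\sigma(T,x)$ and a threshold $t$ as follows.

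| Model | $\sigma(T,x)$ | $t$ |
|---|---|---|
| $\mathcal P_{MEU}$ | $\frac1k\sum_{i\in T}x_i$ | $1/4$ |
| $\mathcal P_{CEU}$ | $\max_{i\in T}x_i$ | $1/2$ |
| $\mathcal P_{CC}^{\rm all}$ | $\max_{i\in T}(1-x_i)$ | $1/2$ |

Let $q$ be the probability that $\sigma(T,x)\le t$ for a uniform act $x$. Let $N=\lceil L/q\rceil$, so that $L\le Nq\le2L$. Draw events $T_1,\dots,T_N$ of size $k$ independently and uniformly.

In the first two cases, take $V(x)=\min_j\sigma(T_j,x)$. In the first case this is a max-min utility. In the second it is the Choquet expectation for the $\{0,1\}$-valued capacity that equals one on the events meeting every $T_j$.

In the third case, take the convex capacity $\nu(E)=\frac1N\#\{j:T_j\subseteq E\}$. Let $u$ be zero below $1/2-\eta/(2d)$, one above $1/2$, and linear in between. Outside a set of problems of measure at most $\eta$, both acts are valued by the formula $V(x)=\frac1N\#\{j:\sigma(T_j,x)\le t\}$.

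*Two estimates.* In all three cases,
$$q\le e^{-k/8},\qquad\Pr\nolimits_x\big(\sigma(T,x)\le t,\ \sigma(T',x)\le t\big)\le256^{|T\cap T'|}q^2.\tag{10}$$
For the maxima this is immediate from $q=2^{-k}$.

For the average, the first estimate is Hoeffding's inequality. For the second, let $q_m$ be the volume of $\{v\in[0,1]^m:\sum v_i\le k/4\}$. Shrinking this set by the factor $1-4/k$ puts it inside $\{\sum v_i\le k/4-1\}$. So for $m<k$,
$$q_{m+1}\ge(1-4/k)^mq_m\ge q_m/256.$$
If $|T\cap T'|=r$, the joint probability is at most $q\,q_{k-r}\le256^rq^2$.

For independent uniform $T,T'$, the overlap $R=|T\cap T'|$ satisfies $\mathbb E\binom Rj\le(k^2/d)^j/j!$. Hence $\mathbb E\,256^R\le e^{256c^2}$, and
$$\mathbb E[256^R\mathbf 1_{R\ge1}]\le2(e^{256c^2}-1)=:\zeta^2.\tag{11}$$

*A typical choice is nearly a fair coin.* Divide $(-\infty,t]$ into $M$ consecutive bins, each containing the score of a uniform act with probability $q/M$. Let $(t,\infty)$ be bin $M+1$, and let $\pi$ be the resulting distribution on bins. For fixed $(x,y)$ and a random $T$, let $\pi_{x,y}$ be the joint law of the bins of $\sigma(T,x)$ and $\sigma(T,y)$.

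Fix a pair of bins other than $(M+1,M+1)$. As a function of $(x,y)$, its mass under $\pi_{x,y}$ has mean equal to its mass under $\pi\otimes\pi$. Its variance is at most $q^2\zeta^2$ by (10) and (11), because disjoint events have independent scores. It follows that
$$\mathbb E_{x,y}\,d_{TV}\big(\pi_{x,y}^{\otimes N},(\pi\otimes\pi)^{\otimes N}\big)\le N(M+1)^2q\zeta\le2L(M+1)^2\zeta.\tag{12}$$

In the first two cases, let $I(x)$ be the lowest bin occupied by the scores $\sigma(T_j,x)$. In the third, let $I(x)$ be the number of these scores in the first $M$ bins. A strict inequality between $I(x)$ and $I(y)$ implies the same strict inequality between $V(x)$ and $V(y)$, apart from the exceptional set in the third case.

Under $(\pi\otimes\pi)^{\otimes N}$, the two values of $I$ are independent and identically distributed. The probability of a tie is at most the largest atom of their law. This is at most $\max(2L/M,e^{-L})$ in the first two cases. It is at most $C/\sqrt L$ in the third, where the law is binomial. Choose $L$ and then $M$ so that these bounds are at most $\eta$. Then choose $c$ so that (12) is at most $\eta$.

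*Conclusion.* Fix $h$. Let $\Phi(T_1,\dots,T_N)$ be the measure of the set of problems on which either $h=1$ and $I(x)<I(y)$, or $h=0$ and $I(x)>I(y)$. Our choices give
$$d_\mu(h,\succsim)\ge\Phi-\eta,\qquad\mathbb E\Phi\ge\frac{1-\eta}2-\eta\ge\frac12-2\eta .$$
Replacing one $T_j$ affects a problem only if one of four scores is at most $t$, so it changes $\Phi$ by at most $4q$. Since $\epsilon=1/2-4\eta$, McDiarmid's inequality yields
$$\Pr(d_\mu(h,\succsim)\le\epsilon)\le\Pr(\Phi\le\mathbb E\Phi-\eta)\le\exp\Big(-\frac{2\eta^2}{16Nq^2}\Big)\le\exp\Big(-\frac{\eta^2e^{k/8}}{16L}\Big).$$
The lower bound follows from Lemma 9. ∎

#### 4.4.4 Proof of part 4

Write $E_x(t)=\{i:x_i\ge t\}$. Say that $x$ is *far* from an event $F$ if $|E_x(t)\triangle F|>d/4$ for all $t\in[0,1]$.

Suppose that $F$ and its complement each have at least $0.4d$ states. Apply DKW with tolerance $0.1$ to the payoffs in each of them. Except with probability $4e^{-d/125}$, a uniform act satisfies $|E_x(t)\triangle F|\ge0.4d\cdot0.8$ for all $t$, and so is far from $F$.

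Let $x^1,\dots,x^{2n}$ be the acts in the sample. Put $F_j=E_{x^j}(1/2)$ and $\gamma=10^{-5}$. Consider the event that:

- $\big||E_{x^j}(t)|/d-(1-t)\big|\le\gamma$ for all $j$ and all $t\in[0,1]$;
- $x^j$ is far from $F_l$ whenever $j\ne l$.

It fails with probability at most $4ne^{-2\gamma^2d}+16n^2e^{-d/125}$. For small $c$ and large $d$, this is at most $e^{-cd}$. Assume that the event holds.

Given a labeling, let $J$ index the chosen acts. Define
$$\nu_0(E)=\frac12\Big(\frac{|E|}d+\frac{|E|^2}{d^2}\Big),\qquad\nu_J(E)=\nu_0(E)+\frac12\sum_{j\in J}\Big(\frac1{10}-\frac{|E\triangle F_j|}d\Big)_+^2 .$$
The first differences of $\nu_0$ are at least $1/(2d)$, and its mixed second differences equal $1/d^2$. Each added term has first differences at most $1/(10d)$, and mixed second differences at most $1/d^2$, in absolute value.

The supports of the added terms are more than $d/20$ apart, so for large $d$ each such difference involves at most one of them. They all vanish at $\emptyset$ and $\Omega$. Hence $\nu_J$ is a convex capacity.

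Every $\mathbb E_{\nu_0}(x^j)$ lies within $3\gamma/2$ of $5/12$. If $j\notin J$, the added terms contribute nothing to $\mathbb E_{\nu_J}(x^j)$. If $j\in J$, then $|E_{x^j}(t)\triangle F_j|\le d/20$ whenever $|t-1/2|\le1/40$, so they contribute at least
$$\frac12\cdot\frac1{20}\cdot\frac1{400}>3\gamma .$$
Every chosen act is thus strictly preferred to every rejected act, and $\nu_J$ rationalizes the labeling.

Finally, suppose that the labels come from $V(x)=x_1$. Both acts in a new problem are far from all the $F_j$, except with probability $16ne^{-d/125}$. When they are, $\nu_J$ and $\nu_0$ make the same choice.

Code the choice of $\nu_0$ as $\pm1$. By symmetry, it has the same inner product with each of the $d$ orthonormal functions $\operatorname{sign}(x_i-y_i)$. By Bessel's inequality, this inner product is at most $d^{-1/2}$. The error of $\nu_J$ is therefore at least
$$\frac12-\frac1{2\sqrt d}-16ne^{-d/125}\ge\frac12-\frac1{\sqrt d}$$
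for large $d$. ∎
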